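\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tight Complexity of Adaptive Mirror Descent\\ for Nonconvex-PL Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic bilevel problems with a nonconvex, regularized upper level and a
Polyak--{\L}ojasiewicz (PL) lower level of condition number $\kappa$. Huang's adaptive mirror
descent method brings the norm of the gradient mapping below $\eps$ with
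$O(\kappa^6\eps^{-2})$ evaluations of gradients and lower-level Hessians. Under the same
assumptions we reduce this to $\tilde O(L\eps^{-2}+\kappa L^{1/2}\eps^{-3/2})$, where $L$ is the
actual smoothness constant of the hyper-objective, which is at most $O(\kappa^3)$. More generally,
suppose that the method has Hessian-vector products and a preconditioning matrix within distance
$\delta\in[0,1]$ of the lower-level Hessian. We obtain the complexity
\[
\tilde O\Big((1+\sqrt{\delta\kappa})L\eps^{-2}+\kappa L^{1/2}\eps^{-3/2}
+\kappa\,\delta^{1/2}L^{3/4}\eps^{-7/4}\Big),
\]
in which the regularity constant of the upper-level function enters only through logarithms. We
prove a lower bound for deterministic algorithms that matches every term. It shows that a PL lower
level can be polynomially harder than a strongly convex one, even when its Hessian is Lipschitz and
its minimizer is unique and nondegenerate.
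\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}
&\min_{x\in\R^d}\ \Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)), &&\text{(Upper-Level)}\label{eq:P}\\
&\ \text{s.t.}\ \ y^*(x)=\arg\min_{y\in\R^p}g(x,y), &&\text{(Lower-Level)}\nonumber
\end{align}
where $h$ is proper, closed and convex, and $g(x,\cdot)$ satisfies the PL inequality but need not be
convex. Such problems arise in hyperparameter tuning and meta-learning. We measure stationarity by a
norm, so our $\eps^2$ is the $\epsilon$ of Huang~\cite{huang23}.

Theorem~1 of \cite{huang23} proves an $O(1/T)$ rate for AdaPAG, a mirror descent method with
adaptive matrices that uses the full lower-level Hessian. The exponent of $T$ cannot be improved
\cite{carmon}. The step size, however, must be $O(\kappa^{-6})$, no matter how smooth $F$ is, and the
bound gains nothing from a good lower-level preconditioner.

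\begin{table}[h]
\centering
\caption{Oracle calls needed for an $\eps$-stationary point. The initial gap and the regularity
constants of $f,g$ are of order one, and start-up costs are omitted. SC means strongly convex and
HVP means Hessian-vector product. In this normalization $L=O(\kappa^3)$, and our lower bounds
cover $\eps\lesssim L\lesssim\kappa^2$.}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}
\hline
Reference & Lower level & Oracle & Upper bound & Lower bound\\ \hline\hline
\cite{cjz} & SC & gradient or HVP & $\tilde O(\kappa^{7/2}\eps^{-2})$ & $\Omega(\kappa^{5/2}\eps^{-2})$\\
\cite{cxz} & PL penalty function & gradient & $\tilde O(\kappa^{4}\eps^{-2})$ & \\
\cite{huang23} & PL & Hessian & $O(\kappa^{6}\eps^{-2})$ & \\ \hline
Here, $\delta=0$ & PL & Hessian & $\tilde O(L\eps^{-2}+\kappa L^{1/2}\eps^{-3/2})$ & matches up to $\log\log$\\
Here, $\delta=1$ & PL & HVP & $\tilde O(\kappa^{1/2}L\eps^{-2}+\kappa L^{3/4}\eps^{-7/4})$ & matches up to logarithms\\ \hline
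\end{tabular}}
\end{table}

Several other methods handle PL lower levels. Huang~\cite{huang24} replaced the Hessians by finite
differences. Chen, Xu and Zhang~\cite{cxz} obtained $\tilde O(\kappa^4\eps^{-2})$ with gradients
only, assuming that a penalty function is PL, and Shi et al.~\cite{shi} developed an adaptive method
of this type. Newton steps for bilevel problems appear in \cite{bi,dong}. The standard double loop
takes $O(L\eps^{-2})$ outer steps. Each costs $\tilde O(\kappa)$ calls under the PL condition and
$\tilde O(\sqrt\kappa)$ calls under strong convexity.

As for lower bounds, Chen, Ji and Zhang~\cite{cjz} proved $\Omega(\kappa^{5/2}\eps^{-2})$ with a
strongly convex quadratic lower level. Yue, Fang and Lin~\cite{yue} showed that first-order methods
cannot be accelerated on general smooth PL functions, and Pan and Li~\cite{pan} proved
$\Omega(\kappa\eps^{-2})$ for nonconvex-PL minimax problems. The last two results concern gradient
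oracles and classes with no bound on the Lipschitz constant of the Hessian. They do not answer the
following question for Problem~\eqref{eq:P}.
\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{How much does a PL lower level add to the cost of minimizing
$\Phi$, and how much of this cost can an adaptive preconditioner remove?}}}
\end{center}
We show that the cost per outer step is $m+\sqrt{\delta\kappa m}$ up to logarithms, where
$m=1+\kappa\sqrt{\eps/L}$ and $\delta$ is the error of the preconditioner. Our contributions are as
follows.
\begin{itemize}
\item[1)] We give a Newton-aided mirror descent method, AdaNMD, that attains this cost with step
size $1/L$, any adaptive mirror maps and any convex regularizer (Theorem~\ref{th:up}). With the
oracle of \cite{huang23} and the worst possible $L$, it improves $O(\kappa^6\eps^{-2})$ to
$O(\kappa^3\eps^{-2})$.
\item[2)] We prove a matching lower bound for every $\delta\in[0,1]$ (Theorem~\ref{th:low}). The main
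new tool is a function that stays PL, with a unique nondegenerate minimizer, under every linear tilt
in a given direction. A small tilt moves its minimizer through a long chain of hidden coordinates.
\item[3)] We deduce a polynomial separation between PL and strongly convex lower levels, and we find
the accuracy at which a preconditioner is as useful as the exact Hessian
(Remark~\ref{rem:sep}).
\end{itemize}

\subsection*{Notations}
We use Euclidean norms for vectors and operator norms for matrices and tensors, and write
$\|w\|_K^2=w^\top Kw$. We put $H=\nabla^2_{yy}g$ and $M=\nabla^2_{xy}g\in\R^{d\times p}$. A star on a
derivative means evaluation at $(x,y^*(x))$. The letters $c,C$ denote positive absolute constants
that may change between occurrences, and $\tilde O$ hides logarithms.

\section{Preliminaries}
\subsection{Mild Assumptions}
Fix $\kappa\ge1$ and let $\mu=1/\kappa$.

\begin{assumption}\label{a:pl}
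For all $(x,y)$, $\|\nabla_yg(x,y)\|^2\ge2\mu\,(g(x,y)-\min_{y'}g(x,y'))$. The minimizer $y^*(x)$ is
unique, and $H(x,y^*(x))\succeq\mu I$.
\end{assumption}

\begin{assumption}\label{a:sm}
The maps $\nabla g$, $H$ and $M$ are $1$-Lipschitz in $(x,y)$. The map $\nabla f$ is
$\ell$-Lipschitz, and $\|\nabla_yf(x,y^*(x))\|\le\ell$ for all $x$.
\end{assumption}

\begin{assumption}\label{a:gap}
The starting point satisfies $\Phi(x_1)-\inf\Phi\le\Delta<\infty$.
\end{assumption}

These are the hypotheses of \cite[Theorem 1]{huang23} on the problem, with the constants grouped.
Taking the constants of $g$ equal to one is a choice of units. Indeed, if $\nabla g$ is
$L_1$-Lipschitz and $H,M$ are $L_2$-Lipschitz, measure $(x,y)$ in units of $L_1/L_2$ and $g$ in units
of $L_1^3/L_2^2$. This leaves the condition number unchanged.

\begin{definition}\label{d:or}
Let $\delta\in[0,1]$. A call to a \emph{$\delta$-oracle} at $(x,y,v)$ returns $\nabla f$, $\nabla g$,
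$Hv$ and $Mv$, all evaluated at $(x,y)$, and a symmetric matrix $B(x,y)$ with
$\|B(x,y)-H(x,y)\|\le\delta$.
\end{definition}

The exact Hessians used by AdaPAG provide a $0$-oracle. Taking $\delta=1$ and $B=0$ gives the usual
HVP oracle. Diagonal, low-rank and Gauss--Newton approximations are typical intermediate choices.

\subsection{Useful Lemmas}
The first lemma collects standard facts; compare \cite[Section 2.2]{huang23}.

\begin{lemma}\label{l:basic}
Under Assumptions~\ref{a:pl} and~\ref{a:sm}, $\|y-y^*(x)\|\le\kappa\|\nabla_yg(x,y)\|$. Moreover
$\nabla F=\nabla_xf^*+M^*v^*$, where $v^*=-(H^*)^{-1}\nabla_yf^*$ has norm at most $\kappa\ell$, and
$\nabla F$ is $8\ell\kappa^3$-Lipschitz.
\end{lemma}

From now on, $L>0$ is \emph{any} Lipschitz constant of $\nabla F$. This adds no assumption, since
$L=8\ell\kappa^3$ is always allowed. The next lemma is a preconditioned form of the capped conjugate
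gradient principle of Royer, O'Neill and Wright~\cite{row}.

\begin{lemma}\label{l:kry}
Let $0<\omega\le\nu$. Let $A$ be symmetric with $\|A\|\le1+2\nu$, and suppose that a symmetric
$\hat A$ with $\|\hat A-A\|\le\delta$ is known. There is a deterministic procedure
$\mathrm{Solve}(A,b;\nu,\omega)$ that returns either
\begin{itemize}
\item[(a)] a unit vector $u$ with $u^\top Au<\nu$, or
\item[(b)] a vector $s$ with $\|As+b\|\le\omega\|s\|$ and $s^\top As\ge\nu\|s\|^2$.
\end{itemize}
It uses at most $C(1+\sqrt{\delta/\nu})\log((3+2\nu)/\omega)$ products with $A$, and none if
$\delta=0$.
\end{lemma}

\section{Newton-Aided Mirror Descent Bilevel Algorithm}
At iteration $t$ the user may choose any differentiable $1$-strongly convex function $\psi_t$, based
on everything computed so far. Let
$D_t(x,x')=\psi_t(x)-\psi_t(x')-\ip{\nabla\psi_t(x')}{x-x'}$ and
\[
x_t^+(w)=\arg\min_x\big\{\ip wx+L\,D_t(x,x_t)+h(x)\big\},\qquad
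\mathcal G_t=L\big(x_t-x_t^+(\nabla F(x_t))\big).
\]
For $\psi_t(x)=\frac12x^\top A_tx$, the vector $\mathcal G_t$ is the gradient mapping of
\cite{huang23} with step size $1/L$. The condition $A_t\succeq\rho I$ used there reduces to $\rho=1$
on dividing $A_t$ and the step size by $\rho$. If $h=0$ and $A_t=I$, then
$\mathcal G_t=\nabla F(x_t)$.

\begin{algorithm}[h]
\caption{AdaNMD}\label{alg:out}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps$, $L$, $T$, $x_1$, $y_0$. Set $\tau=\eps/(200\,\ell\kappa^3)$.
\FOR{$t=1,\dots,T$}
\STATE $y_t=\mathrm{Track}(x_t,y_{t-1})$;
\STATE $v_t=\mathrm{Solve}\big(H(x_t,y_t),\nabla_yf(x_t,y_t);\,\mu/2,\,\kappa\tau\big)$, with $\hat A=B(x_t,y_t)$;
\STATE $w_t=\nabla_xf(x_t,y_t)+M(x_t,y_t)v_t$;
\STATE choose $\psi_t$ and set $x_{t+1}=x_t^+(w_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathrm{Track}(x,y)$}\label{alg:in}
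\begin{algorithmic}[1]
\WHILE{$\|\nabla_yg(x,y)\|>\tau$}
\STATE $r=\frac12\|\nabla_yg(x,y)\|^{1/2}$;
\REPEAT
\STATE call $\mathrm{Solve}\big(H(x,y)+2rI,\nabla_yg(x,y);\,\max\{r,\mu/24\},\,r/2\big)$, with $\hat A=B(x,y)+2rI$;
\STATE in case (a), choose the sign of $u$ so that $\ip{\nabla_yg(x,y)}u\le0$, and set $y\leftarrow y+ru$;
\STATE in case (b), set $y\leftarrow y+\min\{1,r/\|s\|\}\,s$;
\UNTIL{$\|\nabla_yg(x,y)\|\le r^2$}
\ENDWHILE
\STATE \textbf{return} $y$.
\end{algorithmic}
\end{algorithm}

The building blocks are known. The outer loop is inexact proximal mirror descent \cite{glz}, and the
inner step is a damped Newton-CG step in the manner of \cite{row}. Nesterov and Polyak~\cite{np}
established the two-phase behavior of regularized Newton methods on PL functions, and the case
$\delta=0$ of Lemma~\ref{l:track} below is essentially their estimate. Approximate Hessians were used
to save gradient queries in single-level nonconvex problems in \cite{adil}.

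\section{Convergence Analysis}
For $\beta\ge0$ define
\[
m(\beta)=1+\kappa\sqrt\beta,\qquad \K(\beta)=m(\beta)+\sqrt{\delta\kappa\,m(\beta)}.
\]
Let $\Gamma=\log(200\ell\kappa/\eps)$. Put $\Lambda=\log\Gamma$ if $\delta=0$, and
$\Lambda=\Gamma\log\Gamma$ if $\delta>0$. All proofs are in the appendix.

\subsection{Convergence Analysis of AdaNMD Algorithm}
We first bound the cost of restoring lower-level optimality.

\begin{lemma}\label{l:track}
Let Assumptions~\ref{a:pl} and~\ref{a:sm} hold, let $0<\eps\le\ell$, and suppose
$\|\nabla_yg(x,y)\|\le\beta$. Then $\mathrm{Track}(x,y)$ stops after at most $C\Lambda\K(\beta)$
oracle calls. If $\delta=0$, the number of calls is also at most $C(1+\kappa\beta/\sqrt\tau)$.
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumptions~\ref{a:pl}--\ref{a:gap} hold, let $0<\eps\le\min\{\ell,\sqrt{L\Delta}\}$, and put
$\beta_0=\|\nabla_yg(x_1,y_0)\|$. With $T=\lceil64L\Delta/\eps^2\rceil$, Algorithm~\ref{alg:out}
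satisfies
\[
\frac1T\sum_{t=1}^T\|\mathcal G_t\|^2\le\eps^2,
\]
and the number of its calls to the $\delta$-oracle is at most
\begin{equation}\label{eq:up}
C\Lambda\Big(\frac{L\Delta}{\eps^2}\,\K\Big(\frac\eps L\Big)+\K(\beta_0)\Big).
\end{equation}
If $\delta=0$ and $\eps\le L^2/(\ell\kappa^5)$, this number is at most
$C\big(L\Delta/\eps^2+\Lambda\K(\beta_0)\big)$.
\end{theorem}

\begin{remark}
The term $\K(\beta_0)$ is paid once, for the first lower-level solve. The main term is
\[
\frac{L\Delta}{\eps^2}\,\K\Big(\frac\eps L\Big)\asymp
\frac{(1+\sqrt{\delta\kappa})L\Delta}{\eps^2}+\frac{\kappa L^{1/2}\Delta}{\eps^{3/2}}
+\frac{\kappa\,\delta^{1/2}L^{3/4}\Delta}{\eps^{7/4}}.
\]
For comparison, let $\ell=1$. Theorem~1 of \cite{huang23} requires a step size
$O(\mu^2/\hat L^2)$, where its constant $\hat L^2$ is of order $\kappa^4$. It therefore gives
$O(\kappa^6\Delta\eps^{-2})$ calls. For the largest value $L=8\kappa^3$, the last claim of
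Theorem~\ref{th:up} applies to every $\eps\le1$ and gives $O(\kappa^3\Delta\eps^{-2})$ plus the
start-up cost. For $L=O(1)$ and $\delta=0$, no power of $\kappa$ multiplies $\eps^{-2}$.
\end{remark}

\begin{remark}
In the basic case $h=0$, $A_t=I$, one need not know $L$. The estimate
$\|w_t-\nabla F(x_t)\|\le\eps/8$, proved in \eqref{eq:err}, does not involve $L$. Hence
$\|w_t\|\le\eps/2$ certifies stationarity. Solve the lower level at $x_1$ once. Then restart from
there with the guesses $L'=2^j\eps^2/\Delta$, $j=0,1,\dots$, allowing
$C\Lambda L'\Delta\eps^{-2}\K(\eps/L')$ calls for each. By \eqref{eq:steps}, the first $L'\ge L$
produces a certificate. Successive budgets grow by a factor between $\sqrt2$ and $2$, so
\eqref{eq:up} still bounds the total.
\end{remark}

\subsection{Matching Lower Bound}
A deterministic algorithm may choose each query as an arbitrary function of the dimensions, the
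parameters and the earlier answers. Its output counts as a query.

\begin{theorem}\label{th:low}
There are absolute constants $c,C>0$ with the following property. Let $\delta\in[0,1]$ and
\[
\kappa\ge C,\qquad 0<\eps\le c\min\{L,\sqrt{L\Delta}\},\qquad
\ell\ge C\max\Big\{\eps,\ \frac L{\kappa^2},\ \frac{\sqrt{L\Delta}}\kappa\Big\}.
\]
For every deterministic algorithm there are a $\delta$-oracle and a problem satisfying
Assumptions~\ref{a:pl}--\ref{a:gap}, with $h=0$, $x_1=0$, $y_0=y^*(0)=0$ and $L$-Lipschitz $\nabla F$,
such that $\|\nabla F(x)\|\ge2\eps$ at each of the first
\[
c\,\frac{L\Delta}{\eps^2}\,\K\Big(\frac\eps L\Big)
\]
queries. This remains true if the oracle also returns $f$, $g$ and the whole matrix $M$. For
$\delta=0$ it remains true if the oracle returns all derivatives of $f$ and $g$ of all orders.
\end{theorem}

\begin{remark}
Since \eqref{eq:up} depends on $\ell$ only through $\Lambda$, the two theorems determine the
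complexity from a warm start as a function of $(L,\Delta,\kappa,\delta,\eps)$, up to the factor
$\Lambda$. If one fixes $\ell=\Delta=1$, the lower bound covers $C\eps\le L\le c\kappa^2$. Its corner
$\delta=1$, $L\asymp\kappa^2$ recovers the bound $\Omega(\kappa^{5/2}\eps^{-2})$ of \cite{cjz}. The
$\eps^{-3/2}$ and $\eps^{-7/4}$ terms take over when $L\le\kappa^2\eps$.
\end{remark}

\begin{remark}\label{rem:sep}
If $g(x,\cdot)$ is $\mu$-strongly convex, replacing Track by Nesterov's accelerated method gives
$\tilde O(\sqrt\kappa L\Delta\eps^{-2})$ HVP calls. By Theorem~\ref{th:low}, the PL class is harder
for this oracle by the factor $\sqrt{m(\eps/L)}$, up to logarithms. For instance, let
$\ell=L=\Delta=1$ and fix a small $\eps$. Then PL problems need $\Omega(\kappa)$ calls even with
exact Hessians, while strongly convex ones need only $\tilde O(\sqrt\kappa)$ HVP calls. The formula
for $\K$ also shows that, up to logarithms, a preconditioner is as good as the exact Hessian
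precisely when $\delta\lesssim1/\kappa+\sqrt{\eps/L}$.
\end{remark}

\section{Conclusions}
We determined, up to logarithmic factors, how the cost of deterministic nonconvex-PL bilevel
optimization depends on the smoothness of the hyper-objective, the lower-level condition number and
the quality of the preconditioner. We have not proved the lower bound for randomized algorithms, or
for $L\gg\ell\kappa^2$ with $\ell$ held fixed. The stochastic problem of \cite{huang23} is not
treated here.

\begin{thebibliography}{99}\small
\bibitem{adil} D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv preprint, 2025.
\bibitem{bi} J. Bi, J. Li, M. Hong and S. Zhang. On second-order methods for bilevel optimization. arXiv:2606.20534.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I, II. \emph{Math. Program.}, 2020 and 2021.
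\bibitem{cjz} L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem{cxz} L. Chen, J. Xu and J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. \emph{COLT}, 2024.
\bibitem{dong} Y. Dong, J. Yang, W. Yao and J. Zhang. Newton-based methods for bilevel optimization beyond lower-level strong convexity. arXiv:2610.26839.
\bibitem{glz} S. Ghadimi, G. Lan and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Math. Program.}, 2016.
\bibitem{huang23} F. Huang. Adaptive mirror descent bilevel optimization. arXiv preprint, November 2023.
\bibitem{huang24} F. Huang. Optimal Hessian/Jacobian-free nonconvex-PL bilevel optimization. \emph{ICML}, 2024.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
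\bibitem{li} H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem{np} Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 2006.
\bibitem{pan} S. Pan and J. Li. Lower bounds for nonconvex-P{\L} minimax optimization. arXiv:2608.26799.
\bibitem{row} C. Royer, M. O'Neill and S. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.}, 2020.
\bibitem{shi} X. Shi, Y. Du, R. Xiao, M.-C. Yue and R. Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak--{\L}ojasiewicz condition. arXiv:2512.24291.
\bibitem{yue} P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{zhang} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.
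\bibitem{zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
\end{thebibliography}

\appendix
\section{Appendix}
We prove the two preliminary lemmas, then the upper bound, and then the lower bound.

\begin{proof}[Proof of Lemma~\ref{l:basic}]
A smooth $\mu$-PL function $\varphi$ satisfies
$\|\nabla\varphi(y)\|\ge\mu\,\mathrm{dist}(y,\arg\min\varphi)$ \cite{karimi}. This is the first claim.
Stationary points of $g(x,\cdot)$ are minimizers, so the implicit function theorem gives
$Dy^*=-(H^*)^{-1}(M^*)^\top$, and the formula for $\nabla F$ follows. In particular,
$x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. Subtracting the equations $H^*v^*=-\nabla_yf^*$ at two
points shows that $v^*$ has Lipschitz constant at most
$\kappa(\ell+\kappa\ell)2\kappa\le4\ell\kappa^3$. Hence $\nabla F$ has Lipschitz constant at most
$(\ell+\kappa\ell)2\kappa+4\ell\kappa^3\le8\ell\kappa^3$.
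\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:kry}]
If $b=0$, return $s=0$. Let $P=\hat A+\delta I$ and $a=3+2\nu$, so that
$A\preceq P\preceq A+2\delta I\preceq aI$. If $\lambda_{\min}(P)<\nu$, a corresponding unit eigenvector
satisfies (a). Assume therefore that $P\succeq\nu I$. If $\delta=0$, return $s=-P^{-1}b$.

For $\delta>0$, put $\alpha=\nu/(\nu+2\delta)$, $\tilde A=P^{-1/2}AP^{-1/2}\preceq I$ and
$\tilde b=P^{-1/2}b$. Let $k=\lceil\alpha^{-1/2}\log(4(a/\omega)^{3/2})\rceil$. With $k+1$ products we
learn the action of $\tilde A$ on $V=\mathrm{span}\{\tilde b,\dots,\tilde A^k\tilde b\}$, and hence
its compression $\tilde A_V$ to $V$.

If $\tilde A_V$ has an eigenvalue below $\alpha$, we obtain a unit vector $u$ with
\[
u^\top Au<\alpha\,u^\top Pu\le\alpha(u^\top Au+2\delta).
\]
This rearranges to $u^\top Au<\nu$, which is (a).

Otherwise the spectrum of $\tilde A_V$ lies in $[\alpha,1]$. The scaled Chebyshev polynomial $q$ of
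degree $k$ has $q(0)=1$ and $|q|\le2e^{-k\sqrt\alpha}$ on this interval. Also
$q(\tilde A)\tilde b=q(\tilde A_V)\tilde b$. Write $q(t)=1+tq_1(t)$ and set
$s=P^{-1/2}q_1(\tilde A)\tilde b$. Then
\[
\|As+b\|=\|P^{1/2}q(\tilde A)\tilde b\|\le2\sqrt{a/\nu}\,e^{-k\sqrt\alpha}\|b\|\le\frac{\omega}{2a}\|b\|.
\]
Since $\omega\le a$, this gives $\|b\|\le2a\|s\|$, and so $\|As+b\|\le\omega\|s\|$. Return $s$ if
$s^\top As\ge\nu\|s\|^2$. If not, return $u=s/\|s\|$.
\end{proof}

\subsection{Convergence Analysis of AdaNMD}
\begin{proof}[Proof of Lemma~\ref{l:track}]
Let $\varphi=g(x,\cdot)$. Call a pass of the while loop a \emph{stage} and a pass of the repeat loop
a \emph{step}. A stage starts with $\|\nabla\varphi\|=4r^2$, and $r$ at least halves from one stage to
the next.

\emph{One step.} Write $b=\nabla\varphi(y)$ and $A=H+2rI$. In case (b), let $e=As+b$ and
$\alpha=\min\{1,r/\|s\|\}$. We have $\|e\|\le r\|s\|/2$ and $s^\top As\ge r\|s\|^2$. Taylor's formula
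gives
\begin{align}
\varphi(y+\alpha s)-\varphi(y)
&\le\alpha\ip es-\Big(\alpha-\frac{\alpha^2}2\Big)s^\top As-r\|\alpha s\|^2+\frac{\|\alpha s\|^3}6
\le-\frac56r\|\alpha s\|^2.\label{eq:dec}
\end{align}
If $\alpha=1$, it also gives
\begin{equation}\label{eq:grad}
\|\nabla\varphi(y+s)\|\le\|e-2rs\|+\tfrac12\|s\|^2\le3r\|s\|.
\end{equation}

\emph{Early stages: $r>\mu/24$.} In case (a) we have $u^\top Hu<-r$, so $\varphi$ falls by at least
$r^3/2-r^3/6$. In case (b), if the stage does not end, then $\|\alpha s\|\ge r/3$ by
\eqref{eq:grad} and the definition of $\alpha$. By \eqref{eq:dec}, $\varphi$ then falls by at least
$r^3/11$. The PL inequality bounds the gap at the start of the stage by $8\kappa r^4$. So the stage
has at most $1+88\kappa r\le112\kappa r$ steps. Summing geometric series, the early stages take at
most $112\kappa\sqrt\beta$ steps in total, and the sum of $1+\sqrt{\delta/r}$ over these steps is at
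most
\[
C\big(\kappa\beta^{1/2}+\kappa\delta^{1/2}\beta^{1/4}\big)\le C\K(\beta).
\]

\emph{Late stages: $r\le\mu/24$.} At the start, $\|y-y^*(x)\|\le4\kappa r^2\le\mu/144$, so
$H\succeq\frac\mu2I$ and case (a) cannot occur. From
$(\mu/2+2r)\|s\|\le\|b\|+r\|s\|/2$ we get $\|s\|\le2\kappa\|b\|\le r/3$. Thus $\alpha=1$, and
\eqref{eq:grad} bounds the new gradient norm by $3\kappa\|b\|^{3/2}$. In terms of
$\vartheta=9\kappa^2\|\nabla\varphi\|\le1/16$, this reads
\[
\vartheta^+\le\vartheta^{3/2}\le\vartheta/4.
\]
So a late stage has one step. Track stops once $\vartheta\le\vartheta_*=9\kappa^2\tau=9e^{-\Gamma}$,
which takes $O(\log\Gamma)$ late stages. In each of them Solve is called with $\nu=\mu/24$, and
$1+\sqrt{\delta/\nu}\le C\K(\beta)$.

\emph{Counting calls.} Since $r>\sqrt\tau/2$, the logarithm in Lemma~\ref{l:kry} is $O(\Gamma)$ in
every step. If $\delta=0$, a step costs $O(1)$ calls. This proves the first bound.

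For the second bound, at most $1+9\kappa^2\beta/\sqrt{\vartheta_*}$ late stages start with
$\vartheta>\sqrt{\vartheta_*}$, and at most two follow them. Finally,
$9\kappa^2\beta/\sqrt{\vartheta_*}=3\kappa\beta/\sqrt\tau$, and
$\kappa\sqrt\beta\le1+\kappa^2\beta\le1+\kappa\beta/\sqrt\tau$ because $\kappa\sqrt\tau\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
\emph{Accuracy of $w_t$.} Evaluate derivatives at $(x_t,y_t)$. By Lemma~\ref{l:basic},
$\|y_t-y^*(x_t)\|\le\kappa\tau\le\mu/200$. Hence $H\succeq\frac\mu2I$ and $\|\nabla_yf\|\le2\ell$. So
Solve returns case (b), that is, $\|Hv_t+\nabla_yf\|\le\kappa\tau\|v_t\|$. This implies
$\|v_t\|\le8\kappa\ell$. The identity
\[
H(v_t-v^*)=(Hv_t+\nabla_yf)-(\nabla_yf-\nabla_yf^*)-(H-H^*)v^*
\]
gives $\|v_t-v^*\|\le2\kappa(8\kappa\ell+\ell+\kappa\ell)\kappa\tau\le20\ell\kappa^3\tau$. Therefore
\begin{equation}\label{eq:err}
\|w_t-\nabla F(x_t)\|\le(\ell+\kappa\ell)\kappa\tau+\|v_t-v^*\|\le22\,\ell\kappa^3\tau\le\eps/8.
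\end{equation}

\emph{Descent.} Let $d_t=x_{t+1}-x_t$. Optimality of $x_{t+1}$ and strong convexity of $\psi_t$ give
$\ip{w_t}{d_t}+h(x_{t+1})-h(x_t)\le-L\|d_t\|^2$. With smoothness of $F$ and \eqref{eq:err},
\[
\Phi(x_{t+1})-\Phi(x_t)\le-\frac L2\|d_t\|^2+\frac\eps8\|d_t\|\le-\frac L4\|d_t\|^2+\frac{\eps^2}{64L}.
\]
Summing over $t$ yields
\begin{equation}\label{eq:steps}
\frac1T\sum_{t=1}^TL^2\|d_t\|^2\le\frac{4L\Delta}T+\frac{\eps^2}{16}\le\frac{\eps^2}8.
\end{equation}
The subproblem defining $x_t^+(w)$ is $L$-strongly convex, so $x_t^+$ is $(1/L)$-Lipschitz in $w$.
Thus $\|\mathcal G_t\|\le L\|d_t\|+\eps/8$, and the stationarity claim follows from \eqref{eq:steps}.

\emph{Cost.} The first call to Track costs $C\Lambda\K(\beta_0)$. The call in iteration $t+1$ starts
with gradient norm at most $\tau+\|d_t\|$. The function $\K$ is increasing and concave, and
$\K(\tau+\beta)\le2\K(\beta)$ because $\kappa\sqrt\tau\le1$. By \eqref{eq:steps}, the mean of
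$\|d_t\|$ is at most $\eps/L$. Jensen's inequality gives
\[
\sum_{t=1}^T\K(\tau+\|d_t\|)\le2T\K(\eps/L).
\]
By Lemma~\ref{l:kry}, computing $v_t$ and $w_t$ costs $C\Gamma(1+\sqrt{\delta\kappa})$ calls, or $O(1)$
calls if $\delta=0$. Since $T\le65L\Delta/\eps^2$, we obtain \eqref{eq:up}.

If $\delta=0$, use the second bound of Lemma~\ref{l:track} for all calls to Track but the first.
Their total cost is at most
\[
CT\Big(1+\frac{\kappa\eps}{L\sqrt\tau}\Big)=CT\Big(1+\frac{\sqrt{200\,\ell\kappa^5\eps}}L\Big),
\]
which is $O(T)$ when $\eps\le L^2/(\ell\kappa^5)$.
\end{proof}

\subsection{Proof of the Lower Bound}
We use the zero-chain and resisting-oracle method of Carmon et al.~\cite{carmon}. Inserting inner
chains between the links of an outer chain goes back to \cite{li,zhang} and was brought to bilevel
problems in \cite{cjz}. Hard PL functions were built in \cite{yue,pan}. Our quadratic paths produce
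the exponent $7/4$, which Zhou~\cite{zhou} obtained for single-level problems with block chains.

The additional difficulty here is that $g(x,\cdot)$ must satisfy Assumption~\ref{a:pl} for
\emph{every} $x$, while its mixed derivatives stay bounded. We let $x$ act linearly on a single
``clock'' variable $\theta$, which releases the links of the inner chain one after another. Notation
introduced in this subsection is local to it.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,\frac14]$ and $S=1$ on
$[\frac12,\infty)$. Fix a smooth function $\chi$ with $\chi(a)=a$ on $[-2,2]$, $0\le\chi'\le1$, and
$\chi'=0$ outside $[-3,3]$. Then $|\chi|\le3$.

\paragraph{A quadratic path.}
Let $n\ge1$. For $w=(w^0,\dots,w^n)\in\R^{n+1}$, call $a=w^0$ and $b=w^n$ its ends. Put $c_0=c_n=1$
and $c_l=\sqrt n$ for $0<l<n$. Define a symmetric tridiagonal matrix $K$ by
\[
\|w\|_K^2=a^2+n\sum_{l=1}^n(c_lw^l-c_{l-1}w^{l-1})^2.
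\]
The vectors $\xi=(1/c_l)_l$ and $\zeta=(l/(nc_l))_l$ have squared norm at most $3$. Their ends are
$(1,1)$ and $(0,1)$, respectively. We have
\begin{equation}\label{eq:K}
\ip{Kw}\xi=a,\qquad\ip{Kw}\zeta=b-a,\qquad\tfrac16I\preceq K\preceq5n^2I.
\end{equation}
The identities and the upper bound are direct. For the lower bound, Cauchy--Schwarz gives
$|c_lw^l|^2\le2\|w\|_K^2$ for each $l$, and $\sum_lc_l^{-2}\le3$.

\paragraph{One lower-level block.}
Let $k\ge1$. A block has a parameter $x\in\R$ and variables $y=(\theta,w_1,\dots,w_k)$, where
$\theta\in\R$ and $w_j\in\R^{n+1}$ has ends $a_j,b_j$. Put $s_1(\theta)=\theta$ and
$s_j(\theta)=S(\theta-j+1)$ for $j\ge2$. Define $\phi=Q+R$ by
\begin{align*}
Q(x,y)&=\frac{(\theta-kx)^2}{2k}+\frac12\|w_1-\theta\xi\|_K^2+\frac12\sum_{j=2}^k\|w_j\|_K^2,\\
R(y)&=\sum_{j=2}^ks_j(\theta)\Big[\tfrac12s_j(\theta)+3-S(b_{j-1})\big(3+\chi(a_j)\big)\Big].
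\end{align*}

\begin{lemma}\label{l:block}
There is an absolute constant $C_0\ge1$ such that the following hold for all $n$, $k$ and $x$.
\begin{itemize}
\item[(i)] $\|\nabla^2_{yy}\phi\|\le C_0n^2$, $\|\nabla^2_{yy}Q\|\le C_0n^2$ and $\|\nabla^3R\|\le C_0$.
\item[(ii)] The unique minimizer of $\phi(x,\cdot)$ is given by $\theta=kx$ and $w_j=s_j(kx)\xi$.
\item[(iii)] Both $\phi(x,\cdot)$ and $Q(x,\cdot)$ are PL with constant $1/(C_0k)$, and their Hessians
at their minimizers are at least $I/(C_0k)$.
\end{itemize}
\end{lemma}

\begin{proof}
The pairs of coordinates $(b_{j-1},a_j)$ are disjoint. Near any $\theta$, at most one of
$s_2,\dots,s_k$ is nonconstant. Hence $\|\nabla^2R\|$, $\|\nabla^3R\|$ and each first partial
derivative of $R$ are bounded by $C$. Also $|R|\le Ck$. Together with \eqref{eq:K}, this proves (i).

Fix a point and let $N=\|\nabla_y\phi\|$ there.

\emph{Step 1. If $N<1/16$, then on a neighborhood of the point}
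\begin{equation}\label{eq:sq}
\phi=\frac{(\theta-kx)^2}{2k}+\frac12\sum_{j=1}^k\|w_j-s_j(\theta)\xi\|_K^2.
\end{equation}
Let $\pi_j=-\partial R/\partial b_j\ge0$. By \eqref{eq:K},
\begin{align*}
\ip{\nabla_{w_1}\phi}\xi&=a_1-\theta-\pi_1,\\
\ip{\nabla_{w_j}\phi}\xi&=a_j-s_j(\theta)S(b_{j-1})\chi'(a_j)-\pi_j&&(j\ge2),\\
\ip{\nabla_{w_j}\phi}\zeta&=b_j-a_j-\pi_j&&(j\ge1).
\end{align*}
All these numbers have absolute value below $1/8$.

We show by induction that $\theta>j$ implies $a_j>7/8$ and $b_j>3/4$. The bound on $b_j$ follows from
the bound on $a_j$ by the third line. For $j=1$, the first line gives $a_1>7/8$. If $j\ge2$ and
$\theta>j$, then $s_j(\theta)=S(b_{j-1})=1$, so $a_j>\chi'(a_j)-1/8\ge-1/8$. Thus either $a_j>2$ or
$\chi'(a_j)=1$, and in both cases $a_j>7/8$.

Now fix $j\ge2$. If $\theta\le j-1$, then $s_j$ vanishes near the point. If $\theta>j-1$, then
$S(b_{j-1})=1$ near the point. Hence every $\pi_j$ is zero, and the second line gives $|a_j|<9/8$
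for $j\ge2$. So the $j$th term of $R$ equals $\frac12s_j^2-s_ja_j$ near the point. Since
$\|w_j-s\xi\|_K^2=\|w_j\|_K^2-2sa_j+s^2$, we obtain \eqref{eq:sq}.

The function $\phi(x,\cdot)$ is coercive, so it has a minimizer. By Step~1, each of its critical
points is a critical point of the right side of \eqref{eq:sq}. That expression is a positive definite
quadratic form in the global coordinates $\theta-kx$ and $w_j-s_j(\theta)\xi$. This proves (ii). It
also shows that $\min\phi(x,\cdot)=0$ and that the Hessian at the minimizer is positive definite.

\emph{Step 2. The PL inequality.} Near our point we can write
\[
\phi=\frac{(\theta-kx)^2}{2k}+\frac12\sum_{j=1}^k\|w_j-t_j(\theta)\xi\|_K^2+\iota R.
\]
If $N<1/16$, we take $t_j=s_j$ and $\iota=0$. Otherwise we take $t_1(\theta)=\theta$, $t_j=0$ for
$j\ge2$, and $\iota=1$. In both cases $\iota\le256N^2$.

The function $R$ depends on fewer than $2k$ coordinates, so $\|\nabla R\|^2\le Ck$. Differentiating in
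the $w_j$ and using $K\succeq I/6$ gives
\[
\sum_j\|w_j-t_j\xi\|_K^2\le6\sum_j\|K(w_j-t_j\xi)\|^2\le C(N^2+\iota k).
\]
Next, differentiate along $E=(1,t_1'(\theta)\xi,\dots,t_k'(\theta)\xi)$. At most two of the $t_j'$ are
nonzero, so $\|E\|\le C$ and $|\ip{\nabla R}E|\le C$. The derivative of each $w_j-t_j(\theta)\xi$ along
$E$ is zero. Hence $|\theta-kx|/k\le C(N+\iota)$. Combining these bounds with $|R|\le Ck$,
\[
\phi\le Ck(N^2+\iota)\le CkN^2.
\]
The same computation with $t=(\theta,0,\dots,0)$ and $\iota=0$ applies to $Q$.

Finally, expanding a PL inequality with constant $\mu'$ at a minimizer with Hessian $H_0$ gives
$H_0^2\succeq\mu'H_0$. When $H_0\succ0$, this means $H_0\succeq\mu'I$. This proves (iii).
\end{proof}

\paragraph{The upper level.}
Take $J$ blocks. Block $i$ has parameter $x_i$, clock $\theta_i$ and paths $w_{ij}$ with ends
$a_{ij},b_{ij}$. Let $\varrho(t)=\int_0^{-t}S(t')\,dt'\ge0$, and define
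\[
\bar f=\sum_{i=1}^J\Big[\varrho(\theta_i/k)-S(\theta_{i-1}/k-1)\,S(b_{i-1,k})\,\big(3+\chi(\theta_i/k)\big)\Big].
\]
Here and below, the factors $S$ with block index $0$ are read as $1$.

\begin{lemma}\label{l:outer}
We have $\|\nabla^2\bar f\|\le C$. At the minimizers of the blocks, $\|\nabla\bar f\|\le C\sqrt J/k$ and
$\bar f$ equals
\[
\bar F(x)=\sum_{i=1}^J\big[\varrho(x_i)-S(x_{i-1}-1)(3+\chi(x_i))\big].
\]
Moreover $\bar F(0)-\inf\bar F\le6J$, and $\|\nabla^2\bar F\|\le C_1$ for an absolute constant
$C_1\ge1$. If $x_J=0$, then $\|\nabla\bar F(x)\|\ge1$.
\end{lemma}

\begin{proof}
Each coordinate occurs in at most two summands, and the summands have bounded first and second
derivatives. This gives the Hessian bounds, and also $|\partial\bar f/\partial\theta_i|\le C/k$. At
the minimizers we have $\theta_i=kx_i$. If $S(x_i-1)\ne0$, then $\theta_i>k$, so
$b_{ik}=s_k(\theta_i)\ge1$. In that case $S(b_{ik})=1$ and $S'(b_{ik})=0$. This proves the formula for
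$\bar F$ and the gradient bound. The gap bound follows from $\bar F(0)\le0$ and $\bar F\ge-6J$.

If $x_J=0$, let $i$ be the first index with $x_i<3/2$. Then $S(x_{i-1}-1)=1$, and so
$\partial_i\bar F\le-S(-x_i)-\chi'(x_i)\le-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{Parameters.} Set
\[
\eta=\frac{2C_1\eps}L,\qquad J=\Big\lfloor\frac\Delta{12\eps\eta}\Big\rfloor,\qquad
k=\max\Big\{1,\Big\lfloor\frac{\kappa\sqrt\eta}{2C_0^2}\Big\rfloor\Big\},\qquad
\lambda=\frac{C_0k}\kappa,\qquad\sigma=\frac\eta{2\lambda}.
\]
The hypotheses ensure that $\eta\le1$, $J\ge2$ and $\kappa\ge2C_0^2$. Hence
\[
J-1\asymp L\Delta/\eps^2,\qquad k\asymp m(\eps/L),\qquad C_0\lambda\le1/2.
\]
In \emph{Case I}, $\delta<2C_0\lambda$, take $n=1$. In \emph{Case II}, $\delta\ge2C_0\lambda$, take
$n=\lfloor\sqrt{\delta/(2C_0\lambda)}\rfloor$. In both cases $C_0\lambda n^2\le1/2$.

From now on, drop the term $kx^2/2$ from $Q$ and $\phi$. This does not affect Lemma~\ref{l:block},
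and $x$ then enters only through $-x\theta$. In each case we construct a function $\bar g$ that,
after orthogonal changes of variables in $x$ and in $y$, is the sum of $J$ blocks $\phi$ and a
homogeneous quadratic in the remaining variables. The $y$-Hessian of that quadratic lies between
$I/(C_0k)$ and $C_0n^2I$. The mixed Hessian of $\bar g$ is constant and has norm one. The instance is
\[
g(x,y)=\lambda\sigma^2\,\bar g(x/\eta,y/\sigma),\qquad f(x,y)=2\eps\eta\,\bar f(y/\sigma).
\]

\emph{The assumptions hold.} The PL inequality is preserved under sums in disjoint variables. So
Lemma~\ref{l:block} gives Assumption~\ref{a:pl} with constant $\lambda/(C_0k)=\mu$, and $y^*(0)=0$.

We have $\nabla^2_{xx}g=0$ and $\|H\|\le C_0\lambda n^2\le1/2$. The matrix $M$ is constant, with
$\|M\|=\lambda\sigma/\eta=1/2$. Thus $\nabla g$ is $1$-Lipschitz. If $k=1$, then $g$ is quadratic. If
$k\ge2$, then $\lambda\le\sqrt\eta/(2C_0)$, and so
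$\|\nabla^3g\|\le C_0\lambda/\sigma=2C_0\lambda^2/\eta\le1$. By Lemma~\ref{l:outer} and the hypothesis
on $\ell$,
\[
\|\nabla^2f\|\le\frac{C\eps\eta}{\sigma^2}\le\frac{CLk^2}{\kappa^2}\le C\Big(\frac L{\kappa^2}+\eps\Big)\le\ell,
\qquad
\|\nabla_yf^*\|\le\frac{C\eps\eta\sqrt J}{k\sigma}\le\frac{C\sqrt{L\Delta}}\kappa\le\ell.
\]
Finally, $F(x)=2\eps\eta\bar F(x/\eta)$ in block coordinates. So $\nabla F$ is $L$-Lipschitz, the
initial gap is at most $\Delta$, and $\|\nabla F(x)\|\ge2\eps$ whenever the block coordinate $x_J$ is
zero.

It remains to hide the block coordinates. The scaling is known to the algorithm, so we work with
$\bar f$ and $\bar g$. Fix a dimension $D$ that is sufficiently large in terms of $J$, $k$ and $n$.

\emph{Case I.} The oracle returns $B=H$, and indeed all derivatives of all orders. Replace each
scalar variable of a block by a vector in $\R^D$, and call these vectors
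$\mathbf x,\boldsymbol\theta,\mathbf a_j,\mathbf b_j$ ($1\le j\le k$). Let $\mathbf Q$ be obtained from
the quadratic form $Q$ by replacing products of scalars by inner products. Given orthonormal vectors
$u_{ij}\in\R^D$ ($i\le J$, $j\le k$), define the block coordinates
\[
x_i=\ip{u_{i1}}{\mathbf x},\quad\theta_i=\ip{u_{i1}}{\boldsymbol\theta},\quad
a_{ij}=\ip{u_{ij}}{\mathbf a_j},\quad b_{ij}=\ip{u_{ij}}{\mathbf b_j}.
\]
Put $\bar g=\mathbf Q+\sum_iR(\text{block }i)$. The form $Q$ has no coupling between the groups
$(x,\theta,w_1),w_2,\dots,w_k$. Completing $(u_{ij})_i$ to a basis for each $j$ therefore splits
$\bar g$ into $J$ copies of $\phi$ and $D-J$ copies of $Q$, as required. Note that $\mathbf Q$ does not
depend on the $u_{ij}$.

List the $u_{ij}$ in lexicographic order as $u^1,u^2,\dots$. Suppose that all component vectors of a
query are orthogonal to $u^t,u^{t+1},\dots$. We claim that, near this query, $\bar f$ and $\bar g$ do
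not involve any $u^s=u_{ij}$ with $s>t$. There are three kinds of coordinates to check.
\begin{itemize}
\item The coordinate $b_{ij}$ enters only through $S(b_{ij})$, which vanishes near the query.
\item The coordinate $a_{ij}$ enters only if $j\ge2$. It is then multiplied by $S(b_{i,j-1})$, which
vanishes near the query because $s-1\ge t$.
\item If $j=1$, then $\theta_i=0$. Near the query, $R(\text{block }i)$, $\varrho(\theta_i/k)$ and
$S(\theta_i/k-1)$ vanish. The remaining occurrence, $\chi(\theta_i/k)$, is multiplied by
$S(b_{i-1,k})$, which vanishes there because $s-1\ge t$.
\end{itemize}

On receiving the $t$th query, the adversary chooses $u^t$ orthogonal to $u^1,\dots,u^{t-1}$ and to
all component vectors of the first $t$ queries. By the claim, the answer is then determined, and it is
consistent with all later choices. The first $(J-1)k$ queries have $x_J=0$. In this case
$\delta\kappa<2C_0^2k$, so $k\ge c\K(\eps/L)$, and the theorem follows.

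\emph{Case II.} Now $\|H\|\le C_0\lambda n^2\le\delta$, so the oracle may return $B=0$. Let the upper
variable be $\mathbf x\in\R^D$ and the lower variable be $(\boldsymbol\theta,\mathbf w)\in\R^{2D}$.
Order the lower coordinates block by block. Within a block, put the clock first and then
$w_{i1},\dots,w_{ik}$, each from its end $a$ to its end $b$. Assign orthonormal vectors
$u^1,u^2,\dots\in\R^D$ to these coordinates. Read clocks from $\boldsymbol\theta$ and path
coordinates from $\mathbf w$ by taking inner products with the assigned vectors. Read $x_i$ from
$\mathbf x$ with the vector assigned to $\theta_i$. Put
\begin{align*}
\bar g&=\frac{\|\boldsymbol\theta\|^2}{2k}-\ip{\mathbf x}{\boldsymbol\theta}+\frac{\|\mathbf w\|^2}2+\Xi,\\
\Xi&=\sum_{i=1}^J\Big[\phi(\text{block }i)-\frac{\theta_i^2}{2k}+x_i\theta_i-\frac12\sum_j\|w_{ij}\|^2\Big].
\end{align*}
This has the required form. The function $\Xi$ depends only on the lower coordinates, so $M$ does not
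depend on the hidden vectors.

Suppose that all lower coordinates with index at least $t$ vanish. Then the partial derivatives of
$\Xi$ and $\bar f$ with index above $t$ vanish. For the quadratic part of $\Xi$, this holds because it
is tridiagonal in our order: by \eqref{eq:K}, $\theta_i$ is coupled only to $a_{i1}$. For $R$ and
$\bar f$, each $a_{ij}$ ($j\ge2$) and each $\theta_i$ ($i\ge2$) enters near zero only with the factor
$S$ of its immediate predecessor, and each $b_{ij}$ enters only through $S(b_{ij})$. Differentiating
along a direction supported on indices below $t$ gives the same property for Hessian-vector
products.

The adversary proceeds as in Case I, and also makes $u^t$ orthogonal to the components of the
directions $v$ in the first $t$ queries. The $t$th answer then depends only on $u^1,\dots,u^t$. Hence
the first $(J-1)k(n+1)$ queries have $x_J=0$. Since
$n+1\ge\sqrt{\delta\kappa/(2C_0^2k)}$, we have
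\[
k(n+1)\ge c\big(k+\sqrt{\delta\kappa k}\big)\ge c\K(\eps/L).
\]
This completes the proof.
\end{proof}

\end{document}
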